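# A Short Proof of Exact Sublinear Binomial Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract** Farach-Colton and Tsai proved that a WordRAM with $\Omega(\log n)$-bit words and unit-cost random words can sample exactly from $B(n',1/2)$, for any $n'=\mathcal O(n)$, in constant time with high probability and in expectation, after $\mathcal O(n^{1/2+\varepsilon})$ preprocessing. We give a short proof of this theorem. We run the recurrence for consecutive binomial coefficients in rounded integer arithmetic, and a one-line identity shows how coin flips can restore exactly the weight lost to rounding. No normalizing constant is computed, and no integer has more than $\mathcal O(\log n)$ bits. The same identity yields their stronger preprocessing bound of $\mathcal O(n^\varepsilon)$, now with deterministic, read-only tables.

**Keywords** Binomial distribution · Exact sampling · Alias table · WordRAM

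## 1 Introduction

A variate $X$ has the binomial distribution $B(n,p)$ if

$$\Pr[X=k]=\binom nk p^k(1-p)^{n-k}\quad\text{for } 0\le k\le n. \tag{1}$$

A sampler is *exact* if its output satisfies Eq. (1) with no error. Counting the heads in $n$ coin flips is exact but takes linear time. Table lookup is much faster, but already for $p=1/2$ the probabilities need $\Theta(n)$ bits, whereas a machine word may hold only $\Theta(\log n)$. A small table therefore holds rounded values, and the sampler has to make up for the rounding.

### 1.1 Previous Work

Classical generators such as BTPE [7], and those surveyed by Devroye [4], are exact when arithmetic on real numbers is exact. So is the recent loop-free generator of Greaves [6]. Evaluating the necessary reals on demand gives exact samplers with polylogarithmic expected bit complexity; see, e.g., [1, Proposition B.1].

In the WordRAM model, Farach-Colton and Tsai [5] achieve constant time w.h.p. and in expectation for $p=1/2$, after $\mathcal O(n^{1/2+\varepsilon})$ preprocessing. They put the leading bits of the probabilities in an alias table. Their proof then has four further parts:

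- a convolution recursion, with two precision regimes, that approximates the central probability;
- an error analysis for deriving the other probabilities from it;
- a rare branch that handles the residual probabilities in $n$-bit arithmetic;
- a decomposition of $n'$ into squares, based on the four-square theorem, that makes the tables reusable.

Bringmann et al. [2] sample $B(n,1/2)$ in constant expected time without preprocessing. They use rejection from a staircase envelope and approximate binomial probabilities to increasing precision. Their high-probability time bound is polylogarithmic. By combining that sampler with a concentration bound and continually refilled buffers of variates, Farach-Colton and Tsai lower their own preprocessing to $\mathcal O(n^\varepsilon)$.

### 1.2 Our Results

We prove the three theorems of [5] and keep their numbering. In all of them, words have $\Omega(\log n)$ bits, and an arithmetic operation (including integer division) or the generation of a random word takes $\mathcal O(1)$ time. This is the model of [5]. The main theorem is the following.

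**Theorem 1** *Fix $\varepsilon>0$ and $c,C\ge1$. After $\mathcal O(n^{1/2+\varepsilon})$-time preprocessing, one can sample exactly from $B(n',1/2)$, for any requested $n'\le Cn$, in $\mathcal O(1)$ time with probability $1-\mathcal O(n^{-c})$ and in expectation. The preprocessing is deterministic, sampling only reads the tables, and every integer used has $\mathcal O(\log n)$ bits.*

In particular, the tables serve any number of independent samples. We keep from [5] the plan of an alias table with a rare slow branch. The first three parts listed above are replaced by a single identity, Eq. (4). The fourth is replaced by writing $n'$ in a large base, a variant of the base-two decomposition considered in [5, Sect. 3.4.1].

The next theorem passes to general $p$. Its proof is that of Farach-Colton and Tsai, included for completeness.

**Theorem 2** *Fix $\gamma>0$. Suppose that independent exact samples from $B(m,1/2)$, for any $m\le n$, each take $\mathcal O(T(n))$ time with probability $1-\mathcal O(n^{-\gamma})$ and in expectation. If each bit of $p$ is available in $\mathcal O(1)$ time, then an exact sample from $B(n,p)$ takes $\mathcal O(T(n)\log n)$ time with probability $1-\mathcal O(n^{-\gamma}\log n)$ and in expectation.*

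The identity also gives the smaller preprocessing bound, without the sampler of [2] and without buffers.

**Theorem 3** *Theorem 1 holds with preprocessing time $\mathcal O(n^\varepsilon)$.*

Our other tools are standard: rejection [10], alias tables [9,11], staircase envelopes [2,4], and products of consecutive ratios starting at the mode [7]. Replacing a numerical evaluation by a random experiment is also an old idea [10], used for example by Karney [8] and Greaves [6]. Our contribution is to apply it to the rounding errors of a recurrence.

### 1.3 Organization

Section 2 collects standard tools and proves Theorem 2. Section 3 proves Theorem 1. Section 4 proves Theorem 3 and is not needed for the main theorem.

## 2 Preliminaries

After enlarging $n$ by a constant factor and rounding $c$ up, we may assume that $C=1$, $n\ge2$, and $c$ is an integer. Hidden constants may depend on the fixed parameters. An integer is *short* if it has $\mathcal O(\log n)$ bits, and a fraction is short if its numerator and denominator are. Arithmetic on short numbers takes $\mathcal O(1)$ time.

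A procedure is *fast* if it takes $\mathcal O(1)$ time with probability $1-\mathcal O(n^{-c})$ and in expectation. A sequence of $\mathcal O(1)$ fast calls is fast. So is repeating a fast round until it succeeds, provided that a round fails with probability at most $n^{-\gamma}$ for a constant $\gamma>0$. Indeed, the expected number of rounds is at most $1/(1-2^{-\gamma})$, and $\lceil c/\gamma\rceil$ rounds all fail with probability at most $n^{-c}$. The output probabilities of the repetition are proportional to those of one round.

For example, we can draw a uniform integer from $[0,M)$, for short $M$, as follows. Take a short power of two $R\ge Mn^c$, draw $x$ uniformly from $[0,R)$ until $x<M\lfloor R/M\rfloor$, and return $x\bmod M$. This is fast, and hence so is flipping a coin whose probability of heads, or *bias*, is a short fraction.

*Proof of Theorem 2* We count how many of $n$ independent uniform reals in $[0,1]$ lie below $p=(0.a_1a_2\cdots)_2$, exposing one bit position per round. Let $m$ be the number that agree with $p$ so far; initially $m=n$. In round $i$, draw the number $x\sim B(m,1/2)$ of these whose next bit is $0$. If $a_i=1$, add $x$ to the count and replace $m$ by $m-x$. Otherwise replace $m$ by $x$. Stop when $m=0$.

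More than $\ell$ rounds occur with probability at most $n2^{-\ell}$. Thus the expected number of rounds is $\mathcal O(\log n)$, and each has conditional expected cost $\mathcal O(T(n))$. A union bound over the first $\lceil(1+\gamma)\log_2n\rceil$ rounds gives the probability bound. □

### 2.1 Alias Table

Given $K\le n^{\mathcal O(1)}$ short nonnegative integer weights with sum $M>0$, an *alias table* is built in $\mathcal O(K)$ time and gives a fast procedure that draws an item with probability exactly proportional to its weight [3,9,11].

To build it, multiply the weights by $K$ and fill $K$ bins of capacity $M$ one at a time. Remove an item of remaining weight at most $M$ and put that weight in the next bin. If space is left, fill it from an item of remaining weight greater than $M$. Such items exist because the average remaining weight stays equal to $M$. Keeping the two kinds of items in two lists makes each step take $\mathcal O(1)$ time. To sample, choose a uniform bin and a uniform unit of its capacity, and return whichever of the bin's at most two items owns that unit.

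## 3 Exact Binomial Sampling

We first build a sampler for $B(m,1/2)$ for one value $1\le m\le n$. Let $h=\lceil m/2\rceil$. It suffices to sample $B(2h-1,1/2)$, since for even $m$ we can add a fair bit. Define

$$\rho_j=\frac{h-j}{h+j}\quad(1\le j\le h),\qquad r_k=\rho_1\cdots\rho_k=\binom{2h-1}{h+k}\Big/\binom{2h-1}{h}\quad(0\le k\le h).$$

By symmetry, our task is to **draw $k$ with probability proportional to $r_k$**. A fair bit then chooses between the outputs $h+k$ and $h-1-k$. The value $k=h$ is never drawn, as $r_h=0$. Since $\rho_j\le1-j/h\le e^{-j/h}$, we have

$$r_k\le e^{-k^2/(2h)}. \tag{2}$$

### 3.1 Reducing Exact Weights to Rounded Weights

Let $F$ be a short positive integer and let $W=Fn^{c+2}$. For Theorem 1, only $F=1$ is needed. Call a sequence of nonnegative integers $v_0,\ldots,v_h$ a *rounding* if $v_0=W$ and

$$f_j:=\rho_jv_{j-1}-v_j\in[0,F]\quad\text{for }1\le j\le h. \tag{3}$$

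Thus $f_j$ is the weight lost in step $j$. For every $k$,

$$Wr_k=v_k+\sum_{j=1}^k f_j\,\rho_{j+1}\cdots\rho_k. \tag{4}$$

This is clear for $k=0$, and multiplying by $\rho_{k+1}$ gives the next case. Apart from a factor $F$, each term of the sum is the probability that some independent coins all show heads. We can therefore supply the missing weight without computing it.

**Lemma 4** *Let $v$ be a rounding whose terms can each be obtained in $\mathcal O(1)$ time. Suppose that a fast procedure draws from $\{0,\ldots,h\}\cup\{*\}$ in proportion to the weights $v_0,\ldots,v_h$ and $Fh^2$. Then $B(m,1/2)$ has a fast exact sampler.*

*Proof* Repeat the following round until it returns a value.

1. Call the given procedure. If it draws a number $k$, return $k$.
2. If it draws $*$, choose $j$ and $k$ independently and uniformly from $\{1,\ldots,h\}$. If $j\le k$, flip coins with biases $f_j/F,\rho_{j+1},\ldots,\rho_k$, and return $k$ if all show heads.

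Let $M\ge W$ be the total weight. Each pair $(j,k)$ is selected with probability $F/M$. By Eq. (4), a round returns $k$ with probability

$$\frac{v_k}{M}+\frac FM\sum_{j=1}^k\frac{f_j}{F}\,\rho_{j+1}\cdots\rho_k=\frac WM\,r_k,$$

so the sampler is exact. Step 2 is reached with probability $Fh^2/M\le n^{-c}\le 1/n$, and it flips at most $n$ coins with short biases. Hence a round is fast. It can fail only in Step 2, so the repetition is fast as well. □

### 3.2 Constructing the Table

**Lemma 5** *For $1\le m\le n$, a fast exact sampler for $B(m,1/2)$ can be built in $\mathcal O(\sqrt{m\log n})$ time.*

*Proof* Take $F=1$, $v_0=W$ and $v_j=\lfloor\rho_jv_{j-1}\rfloor$, which is a rounding. Since $v_k\le Wr_k$, Eq. (2) shows that $v_k=0$ for $k>\sqrt{2h\ln W}$. Compute and store the sequence up to its first zero; all later terms are zero too. Build an alias table on the stored weights and the weight $h^2$ of $*$, and apply Lemma 4. □

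### 3.3 Reusing the Tables for All $n'\le n$

*Proof of Theorem 1* Fix an integer $t>1/\varepsilon$ and let $b=\lfloor n^{1/t}\rfloor+1$. Build the sampler of Lemma 5 for each $m\le n$ of the form $db^i$, where $1\le d<b$ and $0\le i<t$. There are fewer than $tb$ such values, so this takes $\mathcal O(b\sqrt{n\log n})=\mathcal O(n^{1/2+\varepsilon})$ time.

Given $n'\le n<b^t$, write $n'=\sum_{i<t}d_ib^i$ in base $b$. Draw independently from $B(d_ib^i,1/2)$ for each nonzero digit, and return the sum. The result has distribution $B(n',1/2)$ and uses at most $t$ fast calls. The construction is deterministic, sampling never changes a table, and all numbers are short. □

## 4 Reducing the Preprocessing

Lemma 4 does not require the rounding to be stored. We now store one value per block of consecutive indices and compute the others on demand.

Fix an integer $t\ge4/\varepsilon$ and again let $b=\lfloor n^{1/t}\rfloor+1$. We build the sampler for each $m$ in $\mathcal O(b^3)$ time. Lemma 5 already does so when $h<b^4$, so assume $h\ge b^4$. Set

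$$F=6n^2,\qquad W=Fn^{c+2},\qquad s=\lfloor\sqrt h/b^2\rfloor,\qquad L=b^3s.$$

The block length $s$ is found by binary search. Note that $b\sqrt h/2\le L\le b\sqrt h\le h$ and $sL\le h/b$. We may assume that $b\ge4$ and $We^{-b^2/8}\le1$, since otherwise $n$ is bounded by a constant and we can simply add $n'$ fair bits. By Eq. (2), $Wr_k\le1$ for $k\ge L$.

**Lemma 6** *Given integers $a\ge0$ and $0\le u\le s$ with $a+u\le L$, one can compute in $\mathcal O(1)$ time a short fraction $Q(a,u)\in[0,1]$ within $1/W$ of $\rho_{a+1}\cdots\rho_{a+u}$.*

*Proof* Let $e_\ell=e_\ell(a,u)$ be the $\ell$th elementary symmetric sum of $a+1,\ldots,a+u$. The product equals $N/D$, where

$$N=\prod_{j=a+1}^{a+u}\Bigl(1-\frac jh\Bigr)=\sum_{\ell\ge0}\frac{(-1)^\ell e_\ell}{h^\ell},\qquad D=\prod_{j=a+1}^{a+u}\Bigl(1+\frac jh\Bigr)=\sum_{\ell\ge0}\frac{e_\ell}{h^\ell}.$$

Let $N'$ and $D'$ consist of the terms with $\ell\le d$, where $d=t(c+8)$. Since $e_\ell/h^\ell\le(sL/h)^\ell\le b^{-\ell}$, each truncation has error at most $b^{-d}\le1/(2W)$. As $D'\ge1$ and $0\le N/D\le1$,

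$$\left|\frac{N'}{D'}-\frac ND\right|=\frac{|(N'-N)-(N/D)(D'-D)|}{D'}\le\frac1W.$$

Let $Q(a,u)$ be the point of $[0,1]$ nearest to $N'/D'$.

For the running time, note that $e_0=1$ and $e_\ell(a,u)=\sum_{x=0}^{u-1}(a+x+1)\,e_{\ell-1}(a,x)$. Summing a polynomial over $0\le x<u$ gives a polynomial in $u$. By induction, $e_0,\ldots,e_d$ are therefore fixed polynomials in $a$ and $u$ with rational coefficients. They can be evaluated with $\mathcal O(1)$ operations on short numbers. □

**Lemma 7** *There is a rounding $v$ with $v_k\ge Wr_k-F$ for all $k$ and $v_k=0$ for $k\ge L$, whose terms can each be computed in $\mathcal O(1)$ time after $\mathcal O(b^3)$ preprocessing.*

*Proof* Let $V_0=W$, let $V_k=0$ for $k\ge L$, and let

$$V_{is+u}=\lfloor V_{is}\,Q(is,u)\rfloor\quad\text{for } i\ge0,\ 1\le u\le s,\ is+u<L.$$

Store the $b^3$ values $V_{is}$ with $is<L$. Any $V_k$ can then be computed in $\mathcal O(1)$ time. Since $0\le V_{is}\le W$, each use of the recurrence adds at most $2$ to the error $|V_k-Wr_k|$. This error is thus at most $E=2n$ for all $k$.

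To make every loss nonnegative, we subtract a growing margin and set $v_k=\max\{0,V_k-2kE\}$. Then $v_0=W$ and

$$Wr_k-(2k+1)E\le v_k\le Wr_k. \tag{5}$$

Since $(2k+1)E\le F$, this gives $v_k\ge Wr_k-F$ and $f_j\le Wr_j-v_j\le F$. If $v_j=0$, then clearly $f_j\ge0$. Otherwise, Eq. (5) for $k=j-1$ gives

$$\rho_jv_{j-1}\ge Wr_j-(2j-1)E\ge V_j-2jE=v_j,$$

so again $f_j\ge0$. □

*Proof of Theorem 3* Take the rounding of Lemma 7, which is nonincreasing by Eq. (3). Build an alias table with weight $sv_{is}$ for each block $0\le i<b^3$ and weight $Fh^2$ for $*$. In one round, draw from this table. If the result is $*$, return it. If it is block $i$, choose $u$ uniformly from $\{0,\ldots,s-1\}$ and return $is+u$ with probability $v_{is+u}/v_{is}$. Repeating until something is returned gives the distribution required by Lemma 4.

The weight on which a round fails is at most

$$\sum_{i<b^3}s\,(v_{is}-v_{(i+1)s})=sW.$$

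To bound the total weight from below, note that $\rho_j\ge1-2j/h$ gives $r_k\ge1-2k^2/h$. For $i<b$ we have $is\le\sqrt h/b$, and hence $v_{is}\ge W(1-2/b^2)-F\ge W/2$. The total weight is therefore at least $bsW/2$. A round fails with probability at most $2/b\le n^{-1/(2t)}$, so the repetition is fast.

Lemma 4 now gives a fast exact sampler for $B(m,1/2)$, built deterministically in $\mathcal O(b^3)$ time, with read-only tables and short numbers. As in Sect. 3.3, fewer than $tb$ such samplers serve every $n'\le n$. The total preprocessing time is $\mathcal O(b^4)=\mathcal O(n^\varepsilon)$. □
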